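# PACE: An Inverse-Square Law for Periodic Task Offloading over Block-Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge offloading systems often keep one assignment of channels to devices for a period of $\delta$ slots. This paper determines the worst-case price of doing so, up to constant factors. Link capacities are assumed to be constant within each period and known when it starts. Otherwise, capacities, arrivals and service rates are arbitrary bounded sequences fixed in advance. The benchmark is any policy that reassigns channels in every slot, run with arrivals and service postponed by one period. We give a randomized online algorithm, PACE, that holds the assignment fixed in each period and enlarges each buffer by $B$ periods of its peak traffic. In expectation, it drops only $O(1/B^2)$ more than the benchmark per node and slot. The constant is independent of the network size, the period and the horizon. For every even $\delta$, this rate is optimal even for schedulers that know the future, while the optimal rate for deterministic online schedulers is $\Theta(1/B)$. If arrival and service rates stay above a fixed fraction of their peaks, adding $\tau$ slots to the worst-case delay bound gives a loss of $O(\delta^2/\tau^2)$. The main tool is a new online rounding theorem for sequences of matchings.

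## 1 Introduction

In edge computing, devices send tasks to nearby servers over a small number of shared channels. Assigning the channels is a network-wide matching problem, and every new assignment costs computation and signaling. Yue *et al.* [1] therefore equipped their algorithm TODG with a *$\delta$-periodic strategy*, which recomputes the matching once every $\delta$ slots while enforcing finite buffers and worst-case delays.

The price of this strategy was left unresolved. Theorem 2 of [1] charges it a utility gap of $(\delta-1)G/(2\epsilon)$. There, $G$ is proportional to the buffer size and $\epsilon$ is at most proportional to it, so the term does not shrink as buffers grow. Yue *et al.* observed much smaller gaps in simulation and asked for an explanation.

Freezing a matching has two costs. The first is that the system cannot follow fading within a period, and no buffer repairs this. The second is that the system cannot share a period among several matchings. This cost remains when channels vary slowly, which is the regime that motivates the strategy, and it is the subject of this paper. A drift argument bounds it by $O(1/B)$ when buffers hold $B$ extra periods of traffic. Doing better is difficult because the choices are coupled: moving one device to another channel can displace a long chain of devices and overload a distant server.

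We show that the true price is quadratic. Throughout, capacities are constant within a period and known at its start, and the input does not react to the scheduler's random choices. Benchmarks are run with arrivals and service postponed by one period. The paper makes three contributions.

- **An algorithm.** PACE (Periodic Allocation by Cascaded Exchange) turns any per-slot policy into a $\delta$-periodic one. It adds $B$ periods of peak traffic to each buffer and $O(1/B^2)$ expected loss per node and slot (Theorem 2). A stand-alone version plans with one convex program per period instead of simulating a per-slot policy (Corollary 2).
- **Matching limits.** For every even $\delta$, no periodic scheduler improves on $1/B^2$ in the worst case, even with knowledge of the future. Deterministic online schedulers, a class that includes TODG, can achieve $\Theta(1/B)$ and no better (Corollary 3). For long enough periods, the quadratic loss occurs even in a time-invariant network (Theorem 5).
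- **A rounding theorem.** Any fixed sequence of averages of $2^H$ matchings can be rounded online so that every linear load stays within $\Lambda$ of its target forever. Only a mass proportional to $1/\Lambda^2$ is written off (Theorem 1).

Section 2 reviews earlier work and Section 3 states the model. Section 4 develops PACE, Section 5 analyzes it, and Section 6 proves the lower bounds. Section 7 concludes.

## 2 Related Work

Drift-plus-penalty control achieves a utility gap inversely proportional to the buffer size [2], also under worst-case delay constraints [3]. Infrequent updates preserve stability [4], and the usual analysis charges them a drift term linear in the update interval [2]. Çelik *et al.* [5] study stability under reconfiguration delays. Wu *et al.* [6] study regret and fairness when the user association is fixed over a frame. These works do not give the optimal loss as a function of period and buffer size. Our planner minimizes the full quadratic drift, as in Liu *et al.* [7]. We compare it with a schedule that has smaller buffers, as in Awerbuch *et al.* [8].

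A second line of work rounds fractional matchings. Rosenblum *et al.* [9] track arbitrary fluid schedules on a crossbar without loss, with a backlog that grows with the number of ports. Chekuri *et al.* [10] round a single fractional matching by merging matchings along alternating paths, which they cut at a small loss. We borrow this merging and cutting. Rounding through dyadic levels is also standard [11], [12].

A third line is online vector balancing. Spencer [13] showed that an adaptive adversary can force growth by offering vectors orthogonal to the current sum, and Theorem 3 adapts that idea. For inputs fixed in advance, Liu *et al.* [14] introduced walks that preserve a distribution and sign most of the vectors. Smirnov and Vershynin [15] gave the bounded Metropolis walk that we use; Lemma 4 is essentially theirs. Aden-Ali [16] and Altschuler and Tikhomirov [17] obtain full signings, with guarantees that depend on the horizon.

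The walk of [15] discards steps at a rate inversely proportional to its width. The new step here is to cut each rejected path again and pass it to a narrower walk, so that only the cuts are paid for. Table 1 compares the resulting guarantees.

**Table 1. Guarantees for frozen or rounded schedules.**

| Work | Inputs | Extra buffer | Extra loss |
|---|---|---|---|
| Yue *et al.* [1] | i.i.d. slots | any | bound does not vanish |
| Drift with stale backlogs [2] | stochastic | $B$ periods | $O(1/B)$ |
| Rosenblum *et al.* [9] | arbitrary, on a crossbar | grows with network size | none |
| This paper, deterministic | arbitrary, block fading | $B$ periods | $\Theta(1/B)$ per node |
| This paper, randomized | arbitrary, block fading | $B$ periods | $\Theta(1/B^2)$ per node |

## 3 System Model

We use the architecture of [1], with devices $\mathcal N$, channels $\mathcal L$, and virtual machines (VMs) $\mathcal J$ on the edge servers. Each device and each VM has a queue, and $\mathcal I=\mathcal N\cup\mathcal J$ denotes the set of queues. Period $p=0,1,\dots$ consists of slots $p\delta,\dots,(p+1)\delta-1$. Horizons $T$ are multiples of $\delta$.

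**Table 2. Key notation.**

| Symbol | Meaning |
|---|---|
| $s$ | number of nodes: devices, channels and VMs |
| $r_i\ge1$ | known peak rate of queue $i$ |
| $b_i$ | buffer of queue $i$ in the benchmark |
| $B$, $\Lambda=B/5$ | extra buffer and rounding tolerance, in periods |
| $F_i(p)$, $G_i(p)$ | planned and offered transmissions at queue $i$ |
| $D_i(T)$, $D(T)$ | drops before slot $T$, at queue $i$ and in total |

### 3.1 Transmission Model

A *link* $e=(n,l,j)$ carries tasks from device $n$ over channel $l$ to VM $j$. We view it as an edge between $n$ and $l$, so parallel edges are allowed. The links used in a slot must form a matching. Capacities lie in $[0,1]$, and unusable links have capacity zero.

**Assumption 1.** The capacity $c_e(p)$ of each link is constant during period $p$ and is revealed when that period starts.

Some such assumption is necessary. Suppose that two devices share one channel and can use it in alternate slots only. A frozen assignment then loses about half the throughput, whatever the buffers.

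### 3.2 Task Buffer Model

In slot $t$, device $n$ receives $a_n(t)\in[0,r_n]$ units of divisible tasks, and VM $j$ can process $u_j(t)\in[0,r_j]$ units. Queues start empty and evolve as

$$Q_i(t+1)=[Q_i(t)-O_i(t)]^++I_i(t)-d_i(t)\ \ge 0. \tag{1}$$

For a device, $I_n=a_n$, and $O_n$ is the rate offered on its link, which is at most the link's capacity. For a VM, $O_j=u_j$, and $I_j$ is the amount actually received. The policy chooses the drops $d_i(t)\ge0$. It *has buffers $b$* if $Q_i(t)\le b_i$ always.

The *input* $\omega=(a,u,c)$ is an arbitrary infinite sequence fixed in advance. Random inputs that are independent of the scheduler's coins are covered by conditioning.

### 3.3 Delay-Constrained Model

Queues serve and drop their oldest tasks first. For delay guarantees only, we use the following condition.

**Assumption 2.** For some $\rho>0$, $a_n(t)\ge\rho r_n$ and $u_j(t)\ge\rho r_j$ for all $n,j,t$.

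While a task waits at a device, all later arrivals remain in the buffer. While it waits at a VM, the VM works at full rate on the tasks ahead of it. Hence, with buffers $b$, every task is processed or dropped within

$$\frac1\rho\Big(\max_n\frac{b_n}{r_n}+\max_j\frac{b_j}{r_j}\Big)+2\quad\text{slots}. \tag{2}$$

### 3.4 Periodic Offloading Problem

A *per-slot policy* is an online policy that may change the matching in every slot. It is *admissible* if it delivers at most $\delta r_j$ to each VM $j$ in each period. Thus $r_j$ bounds both the service rate and the benchmark's average inflow. Every policy is admissible if we take $r_j\ge|\mathcal L|$.

A *$\delta$-periodic policy* keeps the device–channel matching fixed within each period. As in [1], it may still change rates, target VMs and drops.

A periodic policy commits before it sees the arrivals and service of the period. We therefore run benchmarks on the *delayed input* $\omega^-$. This input has the same capacities, arrivals $a(t-\delta)$ and service $u(t-\delta)$, with no arrivals or service in period 0. For time-invariant capacities, it is only a translation in time.

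The *price of periodicity* $\varepsilon^*(\delta,B)$ is the infimum of all $\varepsilon$ with the following property. For every network and every admissible per-slot policy $\pi$ with buffers $b$, some online $\delta$-periodic policy with buffers $b_i+B\delta r_i$ satisfies

$$\limsup_{T\to\infty}\frac{\mathbb E D(T)-\mathbb E D^\pi(T)}{sT}\le\varepsilon\quad\text{on every input }\omega, \tag{3}$$

where $D^\pi$ counts the drops of $\pi$ on $\omega^-$. We write $\varepsilon^*_{\det}(\delta,B)$ for the same quantity when both policies are deterministic.

We also consider the finite-horizon form of the transformed objective of [1],

$$U(T)=\sum_n g_n\Big(\frac{\sum_{t<T}a_n(t)-D_n(T)}{T}\Big)-\frac\beta T\sum_jD_j(T),$$

where each $g_n$ is nondecreasing and $\beta$-Lipschitz.

## 4 PACE: Periodic Allocation by Cascaded Exchange

In each period, PACE plans a fractional allocation, writes it as an average of matchings on few links, and merges those matchings into one. In Sections 4 and 5, $B\ge5$ and $\Lambda=B/5$.

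### 4.1 Problem Transformation and Decomposition

Define the *load matrix* $A^p$, with rows indexed by queues and columns by links. The column of $e=(n,l,j)$ has entry $c_e(p)/r_n$ in row $n$, entry $c_e(p)/r_j$ in row $j$, and zeros elsewhere. Let $\mathcal X_p$ be the set of $x\ge0$ with $A^px\le\mathbf 1$ whose sum at every device and every channel is at most one.

For $x^p\in\mathcal X_p$, put

$$F_i(p)=\delta r_i(A^px^p)_i,\qquad \mathrm{net}_n(p)=a_n^-(p)-F_n(p),\qquad \mathrm{net}_j(p)=F_j(p)-u_j^-(p).$$

Here $a^-(p)$ and $u^-(p)$ are the totals of $\omega^-$ in period $p$. For an interval $R$ of periods, we write $F_i(R)=\sum_{p\in R}F_i(p)$, and similarly for other quantities.

A *plan with buffers $b$* is a sequence of allocations $x^p\in\mathcal X_p$ and planned drops $\hat d(p)\ge0$ such that

$$\mathrm{net}_i(R)-\hat d_i(R)\le b_i\quad\text{for all queues $i$ and intervals $R$}. \tag{4}$$

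Its $p$-th term must be available at the start of period $p$. It must not depend on the random choices of PACE.

**Lemma 1.** *An admissible per-slot policy with buffers $b$ yields a plan with buffers $b$ whose planned drops are the policy's drops on $\omega^-$.*

*Proof.* At the start of period $p$, all of $\omega^-$ in that period is known, so we can simulate the policy's $\delta$ slots. Let $x^p_e$ be the amount sent on $e$ divided by $\delta c_e(p)$, or zero if $c_e(p)=0$. This is at most the fraction of slots in which $e$ is used. Together with admissibility, that gives $x^p\in\mathcal X_p$. By (1), the left side of (4) is at most the increase of the simulated backlog over $R$, which is at most $b_i$. ∎

A plan can also be computed directly. Fix $V>0$ and set $q_0=0$. In period $p$, solve

$$\min\ \tfrac12\|q_{p+1}\|_2^2+V\|\hat d(p)\|_1\quad\text{s.t.}\quad q_{p+1}=q_p+\mathrm{net}(p)-\hat d(p)+w, \tag{5}$$

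over $x^p\in\mathcal X_p$ and $\hat d(p),w\ge0$.

**Lemma 2.** *Rule (5) yields a plan with all buffers equal to $V$. Let $D^*$ count the drops of any admissible schedule on $\omega^-$ with buffers at most $b_0$, even one that knows the future. Then*

$$\sum_{p<T/\delta}\|\hat d(p)\|_1\le D^*(T)+\frac{sT\,b_0^2}{2V\delta}.$$

*Proof.* At a minimizer, $0\le q_{p+1}\le V$ coordinatewise, since otherwise increasing $w$ or $\hat d$ would lower the objective. This gives (4).

Let $q_p^*$ be the schedule's backlog at the start of period $p$, and let $d^*(p)$ be its drops in that period. Its allocation, drops and unused service are feasible in (5) and have increment $q^*_{p+1}-q^*_p$. With $\Delta_p=q_{p+1}-q_p$, first-order optimality gives

$$\langle q_{p+1},\Delta_p\rangle+V\|\hat d(p)\|_1\le\langle q_{p+1},q^*_{p+1}-q^*_p\rangle+V\|d^*(p)\|_1 .$$

Sum over $p<K=T/\delta$. The inner products on the left add up to $\frac12\|q_K\|^2+\frac12\sum_p\|\Delta_p\|^2$. Those on the right add up to

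$$\langle q_K,q_K^*\rangle-\sum_{p<K}\langle\Delta_p,q_p^*\rangle\le\tfrac12\|q_K\|^2+\tfrac12\sum_{p<K}\|\Delta_p\|^2+\tfrac12\sum_{p=1}^K\|q_p^*\|^2 .$$

Cancel the common terms and use $\|q_p^*\|^2\le sb_0^2$. ∎

The next step limits the number of links in use. It prevents rounding from creating many large bursts at the VMs. Put $H=\lceil2\log_2\Lambda\rceil$.

**Lemma 3.** *For each $x\in\mathcal X_p$ there are $2^H$ matchings, using at most $2s$ distinct links in total, whose average $\hat x$ satisfies $A^p(\hat x+z_0)=A^px$ for some $z_0\ge0$ with $\|z_0\|_1\le2s/\Lambda^2$.*

*Proof.* Take a vertex $y$ of the polytope of fractional matchings with $A^py=A^px$. Apart from nonnegativity, there are $|\mathcal I|+|\mathcal N|+|\mathcal L|\le2s$ constraints. So $y$ has at most $2s$ nonzero entries. Set $\hat x=2^{-H}\lfloor2^Hy\rfloor$ and $z_0=y-\hat x$. The bipartite multigraph with multiplicities $2^H\hat x$ has maximum degree at most $2^H$. By König's edge-coloring theorem, it splits into $2^H$ matchings. ∎

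### 4.2 Cascaded Exchange

The symmetric difference of two matchings $M,M'$ consists of vertex-disjoint alternating paths and cycles, which we call *pieces*. We merge the matchings by keeping their common edges and one side of each piece. Write $A$ for the current load matrix. For a piece $P$, define

$$\chi(P)=\mathbf 1_{P\cap M}-\mathbf 1_{P\cap M'},\qquad \mathcal E(P)=\|A\mathbf 1_P\|_2^2 .$$

We call $\mathcal E(P)$ the *energy* of $P$. Since $A\ge0$, we have $\|A\chi(P)\|_2^2\le\mathcal E(P)$. For the same reason, energy is superadditive over disjoint edge sets.

#### 4.2.1 Choosing a side

A *walk of width $W$* keeps a state $X\in(-W,W)^{\mathcal I}$. The initial state has density

$$\mu(X)=\prod_iW^{-1}\cos^2\big(\pi X_i/(2W)\big),$$

extended by zero outside the cube. Given a vector $v$, the walk draws a uniform sign $\sigma$. With probability $\min\{1,\mu(X+\sigma v)/\mu(X)\}$, it moves to $X+\sigma v$ and outputs $\sigma$. Otherwise it stays and outputs $0$.

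**Lemma 4** (after [15]). *Let $v_1,v_2,\dots$ be fixed vectors with $\|v_t\|_2\le W/(4\pi)$. The outputs $\sigma_t$ satisfy $\mathbb E\sigma_t=0$ and $\Pr(\sigma_t=0)\le1/8$. Every partial sum of $\sum_t\sigma_tv_t$ has $\ell_\infty$ norm at most $2W$.*

*Proof.* If $X$ has density $\mu$, the moves $X\to X+v$ and $X+v\to X$ both have density $\frac12\min\{\mu(X),\mu(X+v)\}$. Hence $\mu$ is preserved, and the outputs $+1$ and $-1$ are equally likely. Each partial sum is a difference of two points of the cube. Finally, with $\psi=\sqrt\mu$, Cauchy–Schwarz gives

$$\Pr(\sigma_t=0)=\tfrac12\|\mu(\cdot+v_t)-\mu\|_{L^1}\le\|\psi(\cdot+v_t)-\psi\|_{L^2}\le\|\langle v_t,\nabla\psi\rangle\|_{L^2}=\frac{\pi\|v_t\|_2}{2W}\le\frac18 .$$

The last equality holds because the functions $\partial_i\psi$ are orthogonal and each has norm $\pi/(2W)$. ∎

#### 4.2.2 Cutting a piece

**Lemma 5.** *For any $\theta>0$, deleting at most $2\mathcal E(P)/\theta^2$ edges from a piece $P$ leaves vertex-disjoint pieces of energy at most $\theta^2$.*

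*Proof.* If $\mathcal E(P)\le\theta^2$, delete nothing. Otherwise, if $P$ is a cycle, first delete one edge. Scan the path. Whenever the current segment's energy exceeds $\theta^2$, delete its last edge and start a new segment. The completed segments are edge-disjoint, so by superadditivity there are at most $\mathcal E(P)/\theta^2$ of them. The initial deletion adds at most $1<\mathcal E(P)/\theta^2$. ∎

#### 4.2.3 The cascade

For each *level* $h\in\{1,\dots,H\}$ and *stage* $k\ge0$, PACE keeps an independent walk. Its width and cutting threshold are

$$W_{h,k}=2^{h/2-k}\Lambda/10,\qquad\theta_{h,k}=W_{h,k}/(4\pi). \tag{6}$$

Each walk is created when first needed and keeps its state across periods.

> **Algorithm 1: PACE, in period $p$**
>
> 1. Obtain $x^p$ from the plan and $2^H$ matchings from Lemma 3.
> 2. For $h=H,\dots,1$, group the current $2^h$ matchings into pairs. Keep the common edges of each pair and list the pieces of all pairs. For $k=0,1,\dots$, until no piece remains:
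>    - Cut every remaining piece by Lemma 5 with threshold $\theta_{h,k}$.
>    - Give $A^p\chi(P)$ to walk $(h,k)$ for each resulting piece $P$, in a fixed order.
>    - On output $+1$ keep $P\cap M$, and on output $-1$ keep $P\cap M'$. On output $0$ pass $P$ to stage $k+1$.
>
>    The edges kept from each pair form one matching for the next level.
> 3. Offer every link of the final matching $Y^p$ its full capacity throughout the period.
> 4. At each queue $i$, drop only what exceeds $\bar b_i=b_i+B\delta r_i$.

## 5 Performance Analysis

We first analyze Step 2, which needs neither a bipartite graph nor the special form of $A^p$. We then convert its guarantee into bounds on drops, utility and delay.

**Theorem 1.** *Fix a sequence in which period $p$ supplies a loopless multigraph, a nonnegative matrix $A^p$ with rows $\mathcal I$ and one column per edge, and $2^H$ matchings with average $\hat x^p$. Almost surely, Step 2 terminates in every period and produces matchings $Y^p$ and vectors $z^p\ge0$ such that*

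$$\Big\|\sum_{p'\le p}A^{p'}\big(\mathbf 1_{Y^{p'}}+z^{p'}-\hat x^{p'}\big)\Big\|_\infty\le\Lambda\quad\text{for all }p. \tag{7}$$

*Moreover, for every $p$,*

$$\mathbb E\|z^p\|_1\le 6400\pi^2\,\frac{\langle A^p\mathbf 1,A^p\hat x^p\rangle}{\Lambda^2}. \tag{8}$$

*Proof.* **Independence.** Say that walk $(h',k')$ precedes walk $(h,k)$ if $h'>h$, or if $h'=h$ and $k'<k$. The entire sequence of vectors given to a walk, over all periods, is determined by the input and the randomness of the preceding walks. Conditional on that randomness, the sequence is fixed and each vector has norm at most $\theta_{h,k}$. So Lemma 4 applies.

In particular, the expected number of edges that reach stage $k$ falls by a factor of at least 8 per stage. Each level therefore terminates almost surely. The kept edges form matchings, because the pieces of a pair are vertex-disjoint from each other and from the common edges.

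**Discrepancy.** Fix a period and omit its index. Let $y_h$ be the average of the $2^h$ matchings entering level $h$, so that $y_H=\hat x$, and put $y_0=\mathbf 1_Y$. Let $z_h$ count the edges deleted at level $h$, each with weight $2^{-h}$. Then

$$y_{h-1}+z_h-y_h=2^{-h}\sum_{k\ge0}\ \sum_{P\text{ given to }(h,k)}\sigma(P)\chi(P). \tag{9}$$

Put $z=\sum_{h=1}^Hz_h$. Multiply (9) by $A$ and sum over levels and periods. By Lemma 4, the left side of (7) is at most

$$\sum_{h\ge1}\sum_{k\ge0}2^{-h}\cdot2W_{h,k}=\frac{2\Lambda}{5(\sqrt2-1)}<\Lambda .$$

**Deleted mass.** Each stage's sum in (9) has mean zero. Each edge of a pair receives a nonzero sign at most once, so expectation and summation can be interchanged. Hence $\mathbb Ey_{h-1}\le\mathbb Ey_h$, and so $\mathbb Ey_h\le\hat x$ for all $h$.

Let $\mathcal E_{h,k}$ be the total energy entering stage $k$ of level $h$. For a pair $M,M'$, the vector $A\mathbf 1_{M\triangle M'}$ is bounded coordinatewise by both $A\mathbf 1$ and $A(\mathbf 1_M+\mathbf 1_{M'})$. Superadditivity gives

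$$\mathcal E_{h,0}\le\sum_{\text{pairs}}\langle A\mathbf 1,A(\mathbf 1_M+\mathbf 1_{M'})\rangle=2^h\langle A\mathbf 1,Ay_h\rangle .$$

Cutting does not increase total energy. Given the preceding walks, each piece is passed on with probability at most $1/8$. Therefore

$$\mathbb E\,\mathcal E_{h,k}\le8^{-k}2^h\langle A\mathbf 1,A\hat x\rangle .$$

By Lemma 5 and (6), the expected number of deletions at level $h$ is at most

$$\sum_{k\ge0}2\cdot8^{-k}2^h\langle A\mathbf 1,A\hat x\rangle\cdot\frac{1600\pi^2\,4^k}{2^h\Lambda^2}=6400\pi^2\,\frac{\langle A\mathbf 1,A\hat x\rangle}{\Lambda^2}.$$

Multiplying by $2^{-h}$ and summing over $h$ proves (8). ∎

The square arises because a walk of width $W$ can sign a piece whose energy is of order $W^2$. Halving the width multiplies the cost of cutting by 4, while the energy that reaches the next stage falls by a factor of 8.

*Remark.* On a fixed graph, take $A^p$ to be the identity. Then each link's service plus its written-off amount stays within $\Lambda$ of its target forever. The expected fraction written off is $O(1/\Lambda^2)$, for a graph of any size.

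Let $G_i(p)$ be the total amount offered in period $p$ on the links at queue $i$. The next lemma shows that tracking a plan is enough to control drops.

**Lemma 6.** *Fix a plan with buffers $b$. Suppose there are $Z_n(p)\ge0$ such that, for every interval $R$, device $n$ and VM $j$,*

$$F_n(R)-G_n(R)-Z_n(R)\le2\Lambda\delta r_n,\qquad G_j(R)-F_j(R)\le2\Lambda\delta r_j. \tag{10}$$

*If queues drop only what exceeds $\bar b_i=b_i+B\delta r_i$, then*

$$D_n(T)\le\sum_{p<T/\delta}\big(\hat d_n(p)+Z_n(p)\big),\qquad D_j(T)\le\sum_{p<T/\delta}\hat d_j(p). \tag{11}$$

*Proof.* Fix a queue and omit its index. Let $t_1<T$ be the last slot with a drop. Let $t_0\le t_1$ be the last slot with $Q(t_0)\le O(t_0)$, which exists because $Q(0)=0$. Since $Q(t_1+1)=\bar b$, equation (1) gives

$$\sum_{t=t_0}^{t_1}d(t)=\sum_{t=t_0}^{t_1}I(t)-\sum_{t=t_0+1}^{t_1}O(t)-\bar b. \tag{12}$$

Let $\alpha$ be the least multiple of $\delta$ above $t_0$, and put $\gamma=\max\{\alpha,\delta\lfloor(t_1+1)/\delta\rfloor\}$. Let $R$ be the possibly empty interval of periods that covers $[\alpha,\gamma)$. These periods lie in $(t_0,t_1]$, and $[t_0,t_1]\subseteq[\alpha-\delta,\gamma+\delta)$.

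For a device, the inflow in (12) is at most $a^-(R)+2\delta r$. The offered outflow is at least $G(R)\ge F(R)-Z(R)-2\Lambda\delta r$.

For a VM, apply (10) to $R$ extended by one period on each side. Since $F(p)\le\delta r$, the inflow is at most $F(R)+(2\Lambda+2)\delta r$. The offered outflow is at least $u^-(R)-\delta r$.

Now use (4) and $\bar b\ge b+(2\Lambda+3)\delta r$. The drops in (12) are at most $\hat d(R)+Z(R)$ for a device and at most $\hat d(R)$ for a VM. Repeat the argument on the slots before $t_0$. The resulting intervals $R$ are disjoint, so summing proves (11). ∎

**Theorem 2.** *Suppose Assumption 1 holds and $B\ge5$. For any plan with buffers $b$, PACE is an online $\delta$-periodic policy with buffers $b_i+B\delta r_i$. On every input and for every $T$, it satisfies (11) almost surely, with*

$$\frac1{sT}\,\mathbb E\sum_{p<T/\delta}\sum_nZ_n(p)\le\frac C{B^2}, \tag{13}$$

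*where $C<2^{23}$ is an absolute constant. A deterministic variant has the same guarantees with $20/B$ in place of $C/B^2$.*

*Proof.* The plan does not depend on the walks, so Theorem 1 applies to the links supplied by Lemma 3. There are at most $2s$ such links, each column sums to at most 2, and $A\hat x\le\mathbf 1$. Hence $\langle A\mathbf 1,A\hat x\rangle\le4s$.

Let $z_0^p$ be the remainder from Lemma 3, and put $Z_i(p)=\delta r_i\big(A^p(z^p+z_0^p)\big)_i\ge0$. Since $G_i(p)=\delta r_i(A^p\mathbf 1_{Y^p})_i$, inequality (7) gives

$$|G_i(R)+Z_i(R)-F_i(R)|\le2\Lambda\delta r_i .$$

This implies (10), and hence (11). Also,

$$\mathbb E\sum_nZ_n(p)\le\delta\,\mathbb E\|z^p+z_0^p\|_1\le(25600\pi^2+2)\frac{\delta s}{\Lambda^2}<\frac{2^{23}\delta s}{B^2}.$$

For the deterministic variant, keep a vector $q\in[0,\Lambda]^{\mathcal I}$, initially zero. For each matching $M$ from Lemma 3, let $\xi(M)$ be $A(\mathbf 1_M-\hat x)$ with its device coordinates negated. Averaged over these matchings, $\xi_i$ has mean zero and mean square at most $(A\mathbf 1)_i(A\hat x)_i\le(A\mathbf 1)_i$. Since $\sum_ir_i(A\mathbf 1)_i\le4s$, some $M$ satisfies

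$$\sum_ir_i(q_i+\xi_i)^2\le\sum_ir_iq_i^2+4s .$$

Use this matching. Put $\phi_i=[q_i+\xi_i-\Lambda]^+$, and update $q$ to the projection $q'$ of $q+\xi$ onto $[0,\Lambda]^{\mathcal I}$. Then $\xi_i(R)-\phi_i(R)\le\Lambda$ on every interval. Also $(q_i+\xi_i)^2\ge q_i'^2+2\Lambda\phi_i$. Telescoping shows that $\sum_ir_i\phi_i$ averages at most $2s/\Lambda$ over the first $T/\delta$ periods.

Lower the rates into each VM $j$ so that $G_j$ falls by $\delta r_j\phi_j$. This is possible because $\phi_j\le(A\mathbf 1_M)_j$. Let $Z_n$ be the resulting reduction at device $n$ plus $\delta r_n(\phi_n+(Az_0)_n)$. Then (10) holds, and the left side of (13) is at most $2/\Lambda+2/\Lambda^2\le20/B$. ∎

Theorem 2 adds no drops at the VMs, so all of the extra loss occurs before transmission. Combining it with Lemma 1, (2) and the Lipschitz property of $g_n$ gives the following.

**Corollary 1.** *Under Assumption 1 and for $B\ge5$, PACE applied to an admissible per-slot policy $\pi$ satisfies*

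$$\mathbb ED(T)\le\mathbb ED^\pi(T)+\frac{CsT}{B^2},\qquad\mathbb EU(T)\ge\mathbb EU^\pi(T)-\frac{C\beta s}{B^2},$$

*where $\pi$ is evaluated on $\omega^-$. If Assumption 2 also holds, the delay bound (2) rises by $\tau=2B\delta/\rho$. The expected extra loss per node and slot is then at most $4C\delta^2/(\rho\tau)^2$.*

Using Lemma 2 with $V=B\delta$ removes the need to simulate a policy.

**Corollary 2.** *Under Assumption 1 and for $B\ge5$, PACE with planner (5) has buffers at most $2B\delta r_i$. Against every admissible schedule on $\omega^-$ with buffers at most $b_0$, including schedules that know the future,*

$$\frac{\mathbb ED(T)-D^*(T)}{sT}\le\frac{b_0^2}{2B\delta^2}+\frac C{B^2}.$$

## 6 Performance Limits

We now evaluate all periodic policies on explicit networks. In this section, $B\ge1$ and $b=B\delta$.

**Ring networks.** There are $2m$ devices and $2m$ channels, with $m\ge2$. Each device has its own VM, so $s=6m$. Arrival rates are $3/4$, service rates are $1$, and all $r_i=1$. In each period, the input places the devices on positions $1,\dots,2m$. The device at position $i$ can use channel $i$ (*left*) or channel $i+1$ modulo $2m$ (*right*). Even channels have capacity $1$ and odd channels have capacity $1/2$. Total capacity thus equals total arrivals.

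For even $\delta$, consider the per-slot policy that sends all devices left in even slots and right in odd slots. It offers each device $3/2$ in slots $2t$ and $2t+1$ together. So it is admissible and drops nothing with buffers of size 2, for any placements, on both $\omega$ and $\omega^-$.

A deadline of $b$ slots forces device backlogs to be at most $b$. The bounds for ring networks therefore apply to deadlines as well as buffers.

**Lemma 7.** *Consider any $\delta$-periodic schedule on a ring network with device backlogs at most $b$. There are numbers $\lambda_p\ge0$ with*

$$\sum_{p<T/\delta}\lambda_p\le3D(T)+4mb \tag{14}$$

*such that, in period $p$, the backlog of the device at position $i$ changes by*

$$-\tfrac\delta4(-1)^i\sigma_i+e_i .$$

*Here $\|e\|_1\le\lambda_p$, and $\sigma_1,\dots,\sigma_{2m}\in\{\pm1\}$ has at most $3\lambda_p/\delta$ sign changes.*

*Proof.* Ignore assignments with zero capacity. Let $\nu$ be the number of unmatched devices, which equals the number of unmatched channels. Put $\sigma_i=-1$ if position $i$ goes right, and $\sigma_i=1$ otherwise.

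Let $w_i\ge0$ be $\delta\big(\frac34+\frac14(-1)^i\sigma_i\big)$ minus the amount sent from position $i$. The stated formula holds with $e_i$ equal to $w_i$ minus that device's drops.

Let $\iota_p$ be $3m\delta/2$ minus the total amount sent. Each unmatched channel wastes at least $\delta/2$, so

$$\iota_p\ge\delta\nu/2+\sum_{i\text{ matched}}w_i .$$

Each unmatched device has $w_i\le\delta$. Thus $\delta\nu$ and $\sum_iw_i$ are both at most $2\iota_p$.

Define $\lambda_p$ as $2\iota_p$ plus the device drops in period $p$. Then $\|e\|_1\le\lambda_p$. The sum of the $\iota_p$ equals the total device drops plus the final device backlog, which gives (14).

If positions $i$ and $i+1$ are both matched and have different signs, they must go left and right respectively. Channel $i+1$ is then unmatched. Every other sign change is next to an unmatched device. So there are at most $3\nu\le3\lambda_p/\delta$ sign changes. ∎

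**Deterministic policies.** Lemma 7 says that each change of direction around the ring must be paid for. A policy whose backlogs can be predicted gains little from each change.

**Theorem 3.** *Let $m\ge8B$. For every deterministic online $\delta$-periodic policy with device buffers at most $B\delta$, some ring input gives*

$$\liminf_{T\to\infty}\frac{D(T)}{sT}\ge\frac1{1152B}.$$

*Proof.* In each period, place the devices in decreasing order of backlog. Since the policy is deterministic and online, this input can be fixed in advance.

Let $q$ and $q'$ be the backlogs before and after the period, and put $v_i=-\frac\delta4(-1)^i\sigma_i$. An alternating sum of a monotone sequence in $[0,b]$ has absolute value at most $b$. Applying this to each constant stretch of $\sigma$ gives

$$|\langle q,v\rangle|\le\tfrac14b\delta\,(1+3\lambda_p/\delta).$$

Also $\|v\|^2=m\delta^2/8$ and $\|q'\|^2\ge\|q+v\|^2-(2b+\delta/4)\lambda_p$. Hence

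$$\|q'\|^2-\|q\|^2\ge\frac{m\delta^2}8-\frac{b\delta}2-4b\lambda_p\ge\frac{m\delta^2}{16}-4b\lambda_p .$$

Backlogs are bounded, so the lower limit of the average of $\lambda_p$ is at least $m\delta/(64B)$. By (14), $\liminf D(T)/T\ge m/(192B)$. ∎

**Policies that know the future.** Here we need placements that defeat every choice of directions with few changes. Call $\eta\in\{\pm1\}^{K\times m}$ *simple* if its rows consist of at most $2K$ constant stretches in total.

**Lemma 8.** *Let $m\ge2^{16}K$ be a power of two. There is $\Xi\in\{\pm1\}^{K\times m}$ such that every simple $\eta$ satisfies*

$$\sum_{i=1}^m\Big|\sum_{p=1}^K\Xi_{pi}\eta_{pi}\Big|\ge\frac{m\sqrt K}4 .$$

*Proof.* Draw $\Xi$ uniformly and put $S_i(\eta)=\sum_p\Xi_{pi}\eta_{pi}$. Since $\mathbb ES_i^2=K$ and $\mathbb ES_i^4\le3K^2$, Hölder's inequality gives $\mathbb E|S_i|\ge\sqrt K/2$.

Let $\epsilon_i$ be independent uniform signs, and take maxima over simple $\eta$. The columns of $\Xi$ are independent. The symmetrization and contraction inequalities [18, Ch. 11] therefore give, respectively,

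$$\mathbb E\max_\eta\sum_i\big(\mathbb E|S_i|-|S_i|\big)\le2\,\mathbb E\max_\eta\sum_i\epsilon_i|S_i|\le2\,\mathbb E\max_\eta\sum_i\epsilon_iS_i .$$

By symmetry of the columns, the last expression equals $2\,\mathbb E\max_\eta\sum_{p,i}\Xi_{pi}\eta_{pi}$.

Each stretch is a disjoint union of dyadic intervals of its row, with at most two of each length. So a simple $\eta$ uses at most $4K$ of the $K2^h$ dyadic intervals of length $m2^{-h}$. The sum of $\Xi$ over one such interval has fourth moment at most $3m^24^{-h}$. By the inequalities of Hölder and Jensen,

$$\mathbb E\max_\eta\sum_{p,i}\Xi_{pi}\eta_{pi}\le\sum_{h\ge0}(4K)^{3/4}\big(3Km^22^{-h}\big)^{1/4}\le26K\sqrt m .$$

Thus $\mathbb E\min_\eta\sum_i|S_i|\ge m\sqrt K/2-52K\sqrt m\ge m\sqrt K/4$. Some $\Xi$ attains this bound. ∎

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $\delta$ and $B\ge1$, there is a ring input on which every $\delta$-periodic schedule with device buffers at most $B\delta$, even one that knows the whole input, has*

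$$\liminf_{T\to\infty}\frac{D(T)}{sT}\ge\frac c{B^2}.$$

*Proof.* Let $K=\lceil20B\rceil^2$, let $m$ be the power of two in $[2^{16}K,2^{17}K)$, and take $\Xi$ from Lemma 8. Group the devices into $m$ ordered pairs. In the $p$-th period of each block of $K$ periods, put pair $i$ on positions $2i-1$ and $2i$. Use the pair's order if $\Xi_{pi}=1$ and the reverse order otherwise.

Let $\eta_{pi}$ be the sign $\sigma_{2i}$ of that period. By Lemma 7, the backlog difference within pair $i$ changes by $\frac\delta2\Xi_{pi}\eta_{pi}$ plus an error. The errors come from $e$ and from sign changes inside pairs, each of which contributes $\delta/2$. Their absolute values sum to at most $\frac52\lambda_p$.

Suppose some block has $\sum_p\lambda_p\le\delta K/3$. Then $\eta$ has at most $K$ sign changes along its rows, so it is simple. Each backlog difference changes by at most $2b$ over the block. Therefore

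$$\sum_i\Big|\sum_p\Xi_{pi}\eta_{pi}\Big|\le4Bm+\tfrac53K<5Bm\le\frac{m\sqrt K}4,$$

which contradicts Lemma 8. So every block has $\sum_p\lambda_p>\delta K/3$, and (14) gives $\liminf D(T)/T\ge1/9$. Finally, $s=6m=O(B^2)$. ∎

Disjoint copies give the same bound on arbitrarily large networks. We can now state the complete law.

**Corollary 3.** *Under Assumption 1, for every even $\delta$ and every $B\ge5$,*

$$\varepsilon^*(\delta,B)=\Theta(1/B^2),\qquad\varepsilon^*_{\det}(\delta,B)=\Theta(1/B),$$

*with absolute constants. The upper bounds hold for every $\delta$.*

*Proof.* The upper bounds follow from Lemma 1 and Theorem 2. For the lower bounds, use the lossless per-slot ring policy as the benchmark. On other inputs, let it idle whenever the capacities are not of ring form and drop any overflow. The periodic policy in (3) has buffers $2+B\delta\le(B+1)\delta$. Apply Theorems 3 and 4 with $B+1$ in place of $B$. Theorem 4 holds on every sample path, so by Fatou's lemma it also holds in expectation. ∎

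**Time-invariant networks.** Ring networks use changing channels. A congested server causes the quadratic loss even when nothing changes, which is a special case of the i.i.d. model of [1].

**Theorem 5.** *Let $m=\lceil B\rceil+2$ and $\delta\ge m$. There is a network with constant rates and capacities, and all $r_i\le2$, on which an admissible per-slot policy with buffers at most $\delta$ drops nothing. Every $\delta$-periodic schedule with buffers or deadline at most $B\delta$ drops at least a fraction $1/m^2$ of its tasks in the long run.*

*Proof.* Take $m$ devices with arrival rate 1, and $m$ channels. Device $i$ can use channel $i$ to reach its own VM, which has service rate $1-1/m$. It can also use channel $i+1$ modulo $m$ to reach one shared VM, which has service rate 1. These links have capacity 1. There are exactly two perfect matchings, which we call *own* and *shared*.

The per-slot policy uses the shared matching in every $m$-th slot and the own matching otherwise. It drops nothing and keeps all backlogs at most $m\le\delta$. It delivers at most $\delta+m\le2\delta$ to any VM in a period.

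Now consider a periodic schedule over $K$ periods, of which $K'$ do not use the own matching. Let $X$ be the amount processed. Of the tasks delivered to the shared VM in one period, at most $b+\delta\le(m-1)\delta$ are ever processed. An imperfect matching carries at most $(m-1)\delta$ in total. Hence

$$X\le m\delta K-\delta K'.$$

The devices' own VMs process at most $(m-1)\delta K$, and the shared VM receives tasks only in the $K'$ periods. Hence

$$X\le(m-1)\delta K+(m-1)\delta K'.$$

Adding $m-1$ times the first inequality to the second gives $X\le(m-1/m)\delta K$. Total arrivals are $m\delta K$ and backlogs are bounded, so the claim follows. ∎

## 7 Conclusion

Under block fading, and against benchmarks whose arrivals and service are postponed by one period, freezing the channel assignment for an even number of slots has worst-case price $\Theta(1/B^2)$ per node. Here $B$ is the extra buffer measured in periods of peak traffic. The linear rate given by drift arguments is the limit of deterministic online control, and randomization squares it for networks of any size.

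Several questions remain. Our constants are large and unoptimized, so the results identify orders of growth and are not a practical tuning rule. PACE computes its plan and sparse decomposition at one coordinator, and a local implementation would be valuable. The loss bound is an average over nodes, and we do not know whether each device can be guaranteed a $1-O(1/B^2)$ share of its own throughput.
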